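# SOLVING DC PROGRAMS ON POLYTOPES WITHOUT A LIPSCHITZ CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a derivative free algorithm for the global minimization of $f-g$ on an $n$-dimensional polytope, $n\ge2$, where $f$ is convex and continuous and $g$ is any finite convex function. It needs no Lipschitz constant or other information about the components. Every iterate carries an error bound, and every limit point is a global minimizer. For $n\geq3$ and every modulus of continuity $\omega$ of $f$, the number of function values used is optimal, up to factors in the count and in the accuracy that depend only on the polytope. In particular, for $n\geq 3$, accuracy $\varepsilon$ can be guaranteed with $O(\varepsilon^{-n/2})$ values if and only if $\int_0^{1/2}\omega(r)^{n/2}\ln^{n-2}(1/r)\,dr/r<\infty$. Only evaluations of $f$ and $g$ are counted.

**Key words:** DC programming, derivative free optimization, modulus of continuity, oracle complexity.

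**Mathematics Subject Classification:** 90C26, 90C56, 90C60.

## 1 Introduction

We consider the difference of convex (DC) program

$$\begin{array}{rl}\text{minimize}&\varphi(x):=f(x)-g(x)\\ \text{subject to:}&x\in D,\end{array}\tag{1}$$

where $D\subset\mathbb R^n$ is a polytope with nonempty interior and $f,g:D\to\mathbb R$ are convex. Such components need not be Lipschitz: square roots and entropies have infinite slope at the boundary.

Ferrer, Bagirov and Beliakov [7] proposed the cutting angle method DCECAM, which solves (1) on a simplex from function values and allows $g$ to be non-Lipschitz. Their main result, Theorem 6.1, states that the limit points of the iterates are global minimizers. It requires a known Lipschitz constant for $f$ and gives no rate.

Building on Löhne and Wagner [11], Pirani and Ulus [14] proved convergence and finite termination for a method that uses subgradients of a component finite on $\mathbb R^n$, hence Lipschitz on $D$. Pirani [13] bounded its number of iterations by $O(\varepsilon^{-d/2})$ for $C^2$ components, where $d\le n$ is the dimension spanned by the Hessian ranges of $f$. Sharpness is shown there for uniform approximation, not for minimization. Certified minimization of general Lipschitz functions takes order $\varepsilon^{-n}$ values in the worst case; see [1]. Bonito et al. [4] showed that $N$ sample points fixed in advance recover Lipschitz convex functions with uniform error only of order $N^{-1/n}$.

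In this paper we remove the Lipschitz condition and determine the cost of doing so. For a modulus of continuity $\omega$ put $\omega_J:=\omega(2^{-J})$ and

$$\Phi_\omega(\varepsilon):=\sum_{J\in\{1,2,4,\dots\}:\ \omega_J\ge\varepsilon}J^{\,n-1}\Big(\frac{\omega_J}{\varepsilon}\Big)^{n/2}.\tag{2}$$

For $n\geq 2$ our algorithm converges whenever $f$ is continuous. For $n\ge3$ it certifies accuracy $\varepsilon$ after at most $C(1+\Phi_\omega(c\varepsilon))$ evaluations, without knowing $\omega$. Conversely, every algorithm needs at least $c\,\Phi_\omega(C\varepsilon)-1$ evaluations in the worst case, even if it is randomized, knows $f$ and receives subgradients of $g$. The constants $c,C>0$ depend only on $D$. For $n=2$ we prove the same lower bound and a somewhat larger upper bound.

The exponent $n/2$ for approximating Lipschitz convex functions is classical (Dudley [6], Bronshteyn and Ivanov [5]), and the grid of proximal centers in Section 5 adapts the construction in [5]. Moreau envelopes are used for local DC algorithms in [18]. Adaptive bisection is analyzed in [3] and, for univariate convex functions, in [16, 17]. Dyadic layers along the boundary appear in the entropy estimates of [8, 9]. The lower bound combines the usual hidden perturbation argument [12] with the hyperbolic layers known from floating bodies of polytopes [2]. To our knowledge, the law (2) and an algorithm attaining it are new.

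Section 2 contains definitions and a reduction to monotone functions. Section 3 discusses DCECAM. Section 4 treats functions of two variables, and Section 5 builds the algorithm from that case. Convergence and the upper bound are proved in Section 6, and the lower bound in Section 7. Section 8 concludes.

## 2 Preliminaries

Throughout, $n\ge2$, and the letters $J$, $J_i$, $\Lambda$ denote elements of $\{1,2,4,\dots\}$. We write $a\lesssim a'$ if $a\le Ca'$ with $C$ depending only on $D$. An *$\varepsilon$-minimizer* is a point $x\in D$ with $\varphi(x)\le\inf_D\varphi+\varepsilon$.

**Definition 2.1** *A modulus is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. The function $f$ has modulus $\omega$ if $|f(x)-f(x')|\le\omega(\|x-x'\|)$ on $D$.*

Every continuous function on $D$ has a modulus. Concavity gives $\omega(\lambda r)\le\lambda\omega(r)$ for $\lambda\ge1$.

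**Definition 2.2** *For a finite set $X$ let*

$$\bar f_X(x):=\min\Big\{\sum_{z\in X}\lambda_zf(z):\ \lambda\ge0,\ \sum_z\lambda_z=1,\ \sum_z\lambda_zz=x\Big\},$$

*with value $+\infty$ outside the convex hull of $X$. We call $X$ a $t$-frame for $f$ on a set $P$ if $\bar f_X\le f+t$ on $P$.*

Convexity gives $f\le\bar f_X$. Frames are preserved by affine changes of variables and by adding an affine function to $f$. A union of $t$-frames on several sets is a $t$-frame on their union.

**Lemma 2.1** *(i) If $X$ is a $t$-frame for $f$ on $P$, then $\min_X(f-g)\le\inf_P(f-g)+t$ for every convex $g$.*

*(ii) If $\min_X(f-L)\le\inf_P(f-L)+t$ for every linear $L$, then $X$ is a $t$-frame for $f$ on $P$.*

**Proof.** For $x\in P$ and optimal weights $\lambda$ we have $\sum\lambda_z(f-g)(z)\le f(x)+t-g(x)$, which gives (i). Part (ii) follows from linear programming duality, $\bar f_X(x)=\sup_L[L(x)+\min_X(f-L)]$. ∎

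Put $Q:=[0,1/2]^n$.

**Lemma 2.2** *There are finitely many affine bijections $A$ of $\mathbb R^n$, called charts, such that $A([0,2]^n)\subset D$ and the sets $A(Q)$ cover $D$.*

**Proof.** Near a point $z\in D$, the polytope coincides with $z+K$, where $K$ is a finitely generated cone of full dimension. By Carathéodory's theorem, $K$ is a finite union of cones spanned by bases of $\mathbb R^n$. Suitably shortened, each basis defines a map $A$ with $A(0)=z$ and $A([0,2]^n)\subset D$. The corresponding sets $A(Q)$ cover a neighborhood of $z$ in $D$. Compactness finishes the proof. ∎

Fix the charts. Let $b$ be twice the largest value of $f(Az)-f(A\mathbf 1)$ over all charts $A$ and all vertices $z$ of $[0,2]^n$, where $\mathbf 1=(1,\dots,1)$. In a given chart define

$$F(x):=f(Ax)-b\sum_ix_i,\qquad v(r):=\max\{F(x)-F(x+re_i):\ x\in Q,\ x_i=0,\ 1\le i\le n\}.$$

**Lemma 2.3** *The function $F$ is convex and nonincreasing in each variable on $[0,1]^n$. The vertices of $Q$ form a $b$-frame for $F$ on $Q$. If $f$ has modulus $\omega$, then $b\lesssim\omega_1$ and $v(r)\lesssim\omega(r)$ for $r\le1/2$.*

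**Proof.** On $[0,2]^n$ we have $f(Ax)\le f(A\mathbf 1)+b/2$. Reflection through $\mathbf 1$ gives $f(Ax)\ge f(A\mathbf 1)-b/2$. Thus $f\circ A$ oscillates by at most $b$, which proves the frame property. By convexity, its slopes in the directions $e_i$ are at most $b$ on $[0,1]^n$, which proves monotonicity. Finally, $b\le2\omega(\operatorname{diam}D)\lesssim\omega_1$ and $v(r)\le\omega(Cr)+br\lesssim\omega(r)$. ∎

## 3 A short account of DCECAM

DCECAM uses the Lipschitz constant to build a saw-tooth underestimate $H^k$ of $f$. Its selection rule ((23) in the preprint of [7]) takes the *local minimizer of $H^k$* at which $H^k-g$ is smallest. The convergence proof instead treats the new point as a minimizer of $H^k-g$ over all of $D$. The difference matters.

**Example 3.1** Identify the one-dimensional simplex with $[0,1]$. Take $f=0$, Lipschitz bound $1$, $g(\xi)=\max\{4\xi,5-40\xi\}$, and initial points $0$ and $1$. Then $-H^k$ is the distance to the evaluated points, so the local minimizers of $H^k$ are the midpoints of the gaps.

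Suppose the evaluated points are $0,\frac12,\frac34,\dots,1-2^{-k},1$. At the last midpoint $H^k-g$ equals $-4+\frac32 2^{-k}$. At the other midpoints it equals $-4+\frac{11}4 2^{-j}$ with $j<k$. The last midpoint is therefore always selected, and the iterates tend to $1$. The only global minimizer is $0$. (The best recorded value is still correct here, because $0$ is an initial point.)

We therefore read the theorem of [7] as a statement about global minimization of $H^k-g$. Without a Lipschitz constant the saw-tooth underestimate is unavailable, and we use frames instead.

## 4 Adaptive bisection in the plane

An *octave* is an interval $[2^{-j-1},2^{-j}]$. The *band* $B_J:=[2^{-2J},2^{-J}]$ consists of $J$ octaves. Let $\mu$ be the measure that spreads mass one uniformly over each octave. Repeated bisection of $B_J$ into parts of equal $\mu$-measure gives, for each $s=J,J/2,J/4,\dots$, a partition into intervals of measure $s$. We call $s$ the *size* of such an interval $I$, and write $|I|$ for its length.

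In this section $G$ is convex on $[0,1]^2$ and nonincreasing in each variable. We are given $J_1,J_2$ and numbers $w_1,w_2\ge\tau>0$ such that

$$G(0,\xi)-G(2^{-J_1},\xi)\le w_1,\qquad G(\xi,0)-G(\xi,2^{-J_2})\le w_2\qquad(0\le\xi\le1/2).\tag{3}$$

On $B_{J_1}\times B_{J_2}$ we can compute values $\tilde G$ with $G\le\tilde G\le G+\tau$.

For a rectangle $R$, let $\Delta(R)$ be the mean of $G$ over the four vertices minus the value of $G$ at the center. Define $\tilde\Delta(R)$ in the same way from $\tilde G$, so that $|\tilde\Delta-\Delta|\le\tau$. For sizes $s_1,s_2$ put

$$\sigma_i:=\frac{w_i}{J_i}\,s_i\min\{1,s_i\}.$$

**Algorithm 4.1** ***Planar bisection***

*Step 0.* Set $(s_1,s_2):=(J_1,J_2)$. The list contains the single rectangle $B_{J_1}\times B_{J_2}$.

*Step 1.* Accept each listed $R$ with $\tilde\Delta(R)\le2\tau$ and reject the others. If none is rejected, return the vertices of all rectangles accepted so far.

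*Step 2.* Choose $i$ with the larger $\sigma_i$, taking $i=1$ in a tie. Bisect side $i$ of each rejected rectangle with respect to $\mu$. The halves form the new list. Halve $s_i$ and go to Step 1.

The analysis rests on two univariate estimates. Let $h$ be convex and nonincreasing on $[0,1]$, and let $\nu$ be the measure $h''$ on $(0,1)$. For $I=[a,a']$ put

$$d(I):=h(a)+h(a')-2h\big(\tfrac{a+a'}2\big)\le\min\big\{h(a)-h(a'),\ \tfrac12|I|\,\nu(\operatorname{int}I)\big\}.\tag{4}$$

If $I$ has size at most $1/8$, let $I^*$ be the concentric open interval of length $5|I|$. Call $I$ *heavy* if $|I|\,\nu(I^*)>\tau/2$.

**Lemma 4.1** *Suppose that $h(0)-h(2^{-J})\le w$, and consider the bisection intervals of $B_J$.*

*(i) For each $s$, the sum of $d(I)$ over the intervals of size $s$ is at most $2w\min\{1,s\}$.*

*(ii) The sum of the reciprocal sizes of all heavy intervals is at most $400\,w/\tau$.*

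**Proof.** For an octave $O=[a,2a]\subset B_J$ put $e_O:=h(a/4)-h(a/2)$. Then $\sum_Oe_O\le w$. Since $h$ is convex with nonpositive slopes,

$$\nu([a/2,1))\le4e_O/a.\tag{5}$$

(i) For $s\ge1$, the first bound in (4) telescopes. For $s<1$, the intervals in $O$ have length $sa$, so by (4) and (5) they contribute at most $2se_O$.

(ii) Fix $O$. Call a half-open dyadic interval $I'\subset[a/2,1)$ *loaded* if $|I'|\nu(I')>\tau/10$. The lengths of loaded intervals are bounded below, so each contains a minimal one. The minimal ones are disjoint, and the reciprocal lengths of the ancestors of a dyadic interval form a geometric series. Hence

$$\sum_{I'\text{ loaded}}\frac1{|I'|}\le2\sum_{I'\text{ minimal}}\frac1{|I'|}\le\frac{20}\tau\,\nu([a/2,1))\le\frac{80e_O}{a\tau}.$$

If $I\subset O$ is heavy, then $I^*$ is covered by five dyadic intervals of length $|I|$ inside $[a/2,1)$, and one of them is loaded. Each loaded interval arises in this way from at most five intervals $I$. The reciprocal size of $I$ is $a/|I|$, so $O$ contributes at most $400e_O/\tau$. ∎

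**Proposition 4.1** *Put $W:=\sqrt{J_1J_2w_1w_2}$. Algorithm 4.1 uses $\lesssim W/\tau$ values of $\tilde G$ and returns a $12\tau$-frame for $G$ on $B_{J_1}\times B_{J_2}$.*

**Proof.** An accepted rectangle $R$ has $\Delta(R)\le3\tau$. Let $\ell\le G$ be an affine function touching $G$ at the center of $R$. The four nonnegative values of $G-\ell$ at the vertices add up to $4\Delta(R)$, so each is at most $12\tau$. Hence the vertices form a $12\tau$-frame on $R$.

It remains to show that $\lesssim W/\tau$ rectangles are rejected. Note that $W/\tau\ge1$ and that a rejected rectangle has $\Delta(R)>\tau$.

The sequence of pairs $(s_1,s_2)$ does not depend on $G$. A *generation* consists of all the rectangles having one such pair of sizes. Their number is

$$M=\frac{J_1J_2}{s_1s_2}=\frac{W}{\sqrt{\sigma_1\sigma_2\max\{1,s_1\}\max\{1,s_2\}}}.\tag{6}$$

Put $\sigma:=\max\{\sigma_1,\sigma_2\}$. Initially $\sigma_i=w_i$, and each step divides the larger $\sigma_i$ by 2 or 4. Thus $\sigma$ never increases, and $\sigma_i\ge\min\{w_i,\sigma/4\}$ always holds. We distinguish three groups of generations.

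*Generations with $\sigma\ge\tau$.* Here $\sigma_i\ge\tau/4$, so $M\le4W/\tau$. As $M$ doubles at every step, these generations contain at most $8W/\tau$ rectangles in all.

In all later generations $\sigma<\tau\le w_i$, so $1/4\le\sigma_1/\sigma_2\le4$. Consequently each value of $s_1$, and each value of $s_2$, occurs in at most five of them.

*Generations with $\sigma<\tau$ and $\max\{s_1,s_2\}>1/8$.* We have

$$\Delta(R)=\tfrac14(d_{\rm bottom}+d_{\rm top})+\tfrac12d_{\rm middle},$$

where $d$ is taken along the two horizontal edges and the vertical midline of $R$. Lemma 4.1(i) shows that the sum of $\Delta(R)$ over a generation is at most

$$\frac{J_2}{s_2}w_1\min\{1,s_1\}+\frac{J_1}{s_1}w_2\min\{1,s_2\}=M(\sigma_1+\sigma_2).$$

By (6), at most $8W/(\tau\sqrt{\max\{1,s_1,s_2\}})$ rectangles of the generation are rejected. Summing over these generations gives $\lesssim W/\tau$.

*Generations with $\sigma<\tau$ and $s_1,s_2\le1/8$.* Let $R=I_1\times I_2$ be rejected. We claim that $I_1$ is heavy on every horizontal line meeting $R$, or $I_2$ is heavy on every vertical line meeting $R$.

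Otherwise there is $x\in R$ such that neither interval is heavy on its line through $x$. Let $\ell\le G$ be an affine function touching $G$ at $x$. By (4), $G-\ell\le\tau$ at the four points $x\pm2|I_i|e_i$. Their convex hull contains $R$, so $0\le G-\ell\le\tau$ on $R$. Then $\Delta(R)\le\tau$, a contradiction.

Let $N(s_1,\xi)$ be the number of heavy intervals of size $s_1$ for $G(\cdot,\xi)$. A generation has at most $s_2^{-1}\int_{B_{J_2}}N(s_1,\xi)\,d\mu(\xi)$ rejected rectangles of the first kind. From $\sigma_1\le4\sigma_2$ we get

$$\frac1{s_2}\le\frac2{s_1}\sqrt{\frac{w_2J_1}{w_1J_2}}.$$

By Lemma 4.1(ii), the total over all these generations is

$$\lesssim\sqrt{\frac{w_2J_1}{w_1J_2}}\;J_2\,\frac{w_1}\tau=\frac W\tau.$$

The second kind is symmetric. ∎

## 5 The proposed algorithm

The central operation turns a $t$-frame $X\subset Q$ for $F$ on $Q$ into a $t/2$-frame. Write $\bar F:=\bar F_X$. This is an explicit polyhedral function with $F\le\bar F\le F+t$ on $Q$. Put $\tau:=t/(4(n+11))$ and

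$$w(J):=2t+\max\{\bar F(x)-\bar F(x+2^{-J}e_i):\ x\in Q,\ x_i=0,\ 1\le i\le n\}.$$

Computing $w(J)$ requires no evaluation of $f$, and

$$v(2^{-J})+t\le w(J)\le v(2^{-J})+3t.\tag{7}$$

### 5.1 Reduction to two variables

A *block* is a product $B_{J_1}\times\dots\times B_{J_n}$. When working on a block, we relabel the coordinates so that $J_1\ge\dots\ge J_n$, and put $w_i:=w(J_i)$. Splitting the last $n-2$ bands into octaves divides the block into $J_3\cdots J_n$ *cells*

$$P=B_{J_1}\times B_{J_2}\times\prod_{i=3}^n[a_i,2a_i].$$

On a cell we keep the first two coordinates, now denoted $x\in\mathbb R^2$. We write the others as $a_i\eta_i$, with $\eta\in Y:=[1,2]^{n-2}$. By (7) and convexity, the slopes of $F$ with respect to $\eta_i$ lie in $[-w_i,0]$ on $P$.

Let $U_i\subset[0,2]$ be a grid containing $0$ and $2$, with spacing at most $\sqrt{\tau/w_i}$ and at most $4\sqrt{w_i/\tau}$ points. For $u\in U:=U_3\times\dots\times U_n$ define

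$$H_u(x,\eta):=F(x,\eta)+\sum_{i=3}^nw_i(\eta_i-u_i)^2,\qquad G_u(x):=\min_{\eta\in Y}H_u(x,\eta).$$

The function $G_u$ is convex and nonincreasing in each variable on $[0,1]^2$, and it satisfies (3). If $n=2$, then $U$ and $Y$ are single points and $G_u=F$.

The old frame allows $G_u$ to be evaluated at constant cost.

**Lemma 5.1** *For $x\in B_{J_1}\times B_{J_2}$ and $u\in U$, a number $\lesssim1$ of values of $F$ suffices to find $\eta=\eta_u(x)\in Y$ such that*

$$H_u(x,\eta)\le G_u(x)+\tau,\qquad \eta_i=1\text{ if }u_i=0,\qquad\eta_i=2\text{ if }u_i=2.$$

**Proof.** Let $m:=n-2\ge1$. Put $h:=H_u(x,\cdot)$, and let $\bar h$ be the same function with $\bar F$ in place of $F$. The known convex body

$$S:=\{\eta\in Y:\ \bar h(\eta)\le\min\bar h+t\}$$

contains a minimizer $\eta^*$ of $h$, and $h\le\min h+2t$ on $S$. With $\theta:=\tau/(2t)$, convexity gives $h\le\min h+\tau$ on $S':=\eta^*+\theta(S-\eta^*)$.

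By John's theorem [10], there is a Euclidean norm for which $S$ lies between concentric balls of radii $1$ and $m$. Then $S'$ contains a ball of radius $\theta$ centered in $S$. A maximal $\theta$-separated subset of $S$ therefore meets $S'$, and it has at most $(1+2m/\theta)^m$ points. Evaluate $h$ on this subset and keep the best point.

Finally, $h$ is nondecreasing in $\eta_i$ when $u_i=0$ and nonincreasing in $\eta_i$ when $u_i=2$. Moving these coordinates to the prescribed ends does not increase $h$. ∎

To *sample a cell*, run Algorithm 4.1 for every $u\in U$, with $G=G_u$ and $\tilde G(x)=H_u(x,\eta_u(x))$. Collect the points $(x,\eta_u(x))$ for all returned vertices $x$.

### 5.2 Halving the error

For $I\subset\{1,\dots,n\}$, let $z^I$ be the point obtained from $z$ by setting the coordinates in $I$ to zero.

**Algorithm 5.1** ***From a $t$-frame to a $t/2$-frame***

*Step 0.* Set $\Lambda:=1$ and $Z:=\emptyset$.

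*Step 1.* Sample every cell of every block with $\max_iJ_i=\Lambda$. Add the collected points to $Z$.

*Step 2.* Set $\delta:=2^{-2\Lambda}$. Evaluate $F(z^I)$ for all $z\in Z$ and all nonempty $I\subset\{i:z_i=\delta\}$.

*Step 3.* If $F(z^I)\le F(z)+t/4$ in every case, return $Z$ together with these points $z^I$. Otherwise double $\Lambda$ and go to Step 1.

**Algorithm 5.2** ***Main algorithm, with tolerance $\varepsilon\ge0$***

*Step 0.* Compute $b$. Set $k:=0$ and $t_0:=b$. In each chart take the vertices of $Q$ as the frame.

*Step 1.* Let $X_k\subset D$ be the union of the images of the frames. Evaluate $f$ and $g$ on $X_k$, and let $x^k$ minimize $\varphi$ on $X_k$.

*Step 2.* If $t_k\le\varepsilon$, stop.

*Step 3.* Apply Algorithm 5.1 with $t=t_k$ in each chart. Set $t_{k+1}:=t_k/2$ and $k:=k+1$, and go to Step 1.

## 6 Convergence and complexity

We first analyze one cell, then one call of Algorithm 5.1. In this section $f$ has modulus $\omega$ and $0<t\le b$.

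**Lemma 6.1** *Sampling a cell $P$ produces a $t/4$-frame for $F$ on $P$, contained in $P$. It uses $\lesssim\sqrt{J_1J_2}\prod_{i=1}^n\sqrt{w_i/t}$ values of $F$.*

**Proof.** The count follows from Proposition 4.1, Lemma 5.1 and the size of $U$.

To verify the condition of Lemma 2.1(ii), fix a point $z^*=(x^*,\eta^*)\in P$ and a linear function $L(x,\eta)=p(x)+\sum_iq_i\eta_i$. Put $u_i^*:=\eta_i^*+q_i/(2w_i)$, and let $u_i$ be a point of $U_i$ nearest to $u_i^*$.

By Proposition 4.1 and Lemma 2.1(i), some vertex $x$ returned for this $u$ satisfies $(G_u-p)(x)\le(G_u-p)(x^*)+12\tau$. The collected point $z=(x,\eta_u(x))$ therefore satisfies

$$H_u(z)-p(x)\le H_u(z^*)-p(x^*)+13\tau.$$

Put $\xi:=\eta_u(x)-\eta^*$. Expanding the squares gives

$$(F-L)(z)-(F-L)(z^*)\le13\tau+\sum_{i=3}^nw_i\big[2\xi_i(u_i-u_i^*)-\xi_i^2\big].$$

- If $0\le u_i^*\le2$, the $i$-th term is at most $w_i(u_i-u_i^*)^2\le\tau$.
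- If $u_i^*>2$, then $u_i=2$ and $\xi_i\ge0$ by Lemma 5.1, so the term is nonpositive.
- If $u_i^*<0$, then $u_i=0$ and $\xi_i\le0$, so the term is again nonpositive.

The right side is thus at most $(n+11)\tau=t/4$. ∎

**Lemma 6.2** *Algorithm 5.1 terminates and returns a $t/2$-frame for $F$ on $Q$. There is $C_1$, depending only on $D$, such that every band $B_J$ it uses satisfies $t\le w(J)\le C_1\omega_J$.*

**Proof.** Changing one coordinate at a time gives $F(z^I)-F(z)\le n\,v(\delta)$. The test in Step 3 therefore succeeds once $v(2^{-2\Lambda})\le t/(4n)$, and this eventually holds by Lemma 2.3.

If a band with $J\ge2$ is used, the test failed for $\Lambda=J/2$. Hence $t<4n\,v(2^{-J})$. For $J=1$ we have $t\le b\lesssim\omega_1$. In both cases (7) and Lemma 2.3 give the stated bounds on $w(J)$.

At termination the blocks cover $[\delta,1/2]^n$. By Lemma 6.1, $Z$ is a $t/4$-frame on this cube and is contained in it. Let $x\in Q$, put $I:=\{i:x_i<\delta\}$, and obtain $x'$ from $x$ by raising these coordinates to $\delta$. There is a convex combination

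$$x'=\sum_{z\in Z}\lambda_zz,\qquad\sum_z\lambda_zF(z)\le F(x')+t/4.$$

Every $z$ with $\lambda_z>0$ has $z_i=\delta$ for all $i\in I$. Moreover, $x$ is a convex combination $\sum_{I'\subset I}\alpha_{I'}(x')^{I'}$. Hence $x=\sum\alpha_{I'}\lambda_zz^{I'}$. The test and the monotonicity of $F$ give

$$\sum\alpha_{I'}\lambda_zF(z^{I'})\le F(x')+t/2\le F(x)+t/2.\qquad∎$$

For $n=2$ we need the quantity

$$\Psi_\omega(\varepsilon):=\Big(\sum_{J:\ \omega_J\ge\varepsilon}\sqrt{J\omega_J/\varepsilon}\Big)^2.$$

**Lemma 6.3** *Algorithm 5.1 uses $\lesssim\Phi_\omega(t/C_1)$ values of $F$ if $n\ge3$, and $\lesssim\Psi_\omega(t/C_1)$ values if $n=2$.*

**Proof.** Each point of $Z$ is treated in Step 2 for at most one $\Lambda$, so it suffices to count the values used in Step 1. Put $\rho_J:=C_1\omega_J/t$. By Lemma 6.2, only bands with $\rho_J\ge1$ occur. By Lemma 6.1, a block with $J_1\ge\dots\ge J_n$ costs

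$$\lesssim\sqrt{J_1J_2}\;J_3\cdots J_n\prod_{i=1}^n\sqrt{\rho_{J_i}}.\tag{8}$$

For $n=2$, summing (8) gives the assertion.

For $n\ge3$, put $\zeta_J:=J^{n-1}\rho_J^{n/2}$. The expression in (8) equals

$$\prod_{i=1}^n\zeta_{J_i}^{1/n}\ \prod_{i=3}^n\Big(\frac{J_i}{\sqrt{J_1J_2}}\Big)^{1/n}\le\Big(\frac{J_n}{J_1}\Big)^{1/(2n)}\ \frac1n\sum_{i=1}^n\zeta_{J_i}.$$

For given $J$ and $j\geq0$, at most $n(2j+1)^{n-1}$ blocks have $B_J$ as a factor and satisfy $\max_iJ_i/\min_iJ_i=2^j$. The series $\sum_j(2j+1)^{n-1}2^{-j/(2n)}$ converges. The total cost is therefore $\lesssim\sum_{\rho_J\ge1}\zeta_J=\Phi_\omega(t/C_1)$. ∎

**Theorem 6.1** *Let $D\subset\mathbb R^n$, $n\ge2$, be a polytope with nonempty interior. Let $f:D\to\mathbb R$ be convex and continuous, and let $g:D\to\mathbb R$ be convex.*

*(a) Every iteration of Algorithm 5.2 uses finitely many evaluations, and*

$$\varphi(x^k)-2^{-k}b\le\min_D\varphi\le\varphi(x^k).$$

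*If $\varepsilon=0$, either $x^0$ is returned and is a global minimizer, or the sequence $\{x^k\}$ is infinite and all its limit points are global minimizers of (1).*

*(b) There are $c,C>0$, depending only on $D$, with the following property. For every modulus $\omega$ of $f$ and every $\varepsilon>0$, the algorithm returns an $\varepsilon$-minimizer after at most*

$$C\big(1+\Phi_\omega(c\varepsilon)\big)\quad(n\ge3),\qquad C\big(1+\Psi_\omega(c\varepsilon)\big)\quad(n=2)$$

*evaluations of $f$ and $g$.*

**Proof.** By Lemmas 2.2, 2.3 and 6.2, the set $X_k$ is a $t_k$-frame for $f$ on $D$. Lemma 2.1(i) gives the error bound, and Lemma 6.3 gives finiteness. A finite convex function on a polytope is upper semicontinuous [15, Theorem 10.2]. Hence $\varphi$ is lower semicontinuous, its minimum is attained, and every limit point of a minimizing sequence is a minimizer. This proves (a).

For (b), the function $g$ is evaluated only on the sets $X_k$, whose sizes are covered by the count in Lemma 6.3. Initialization costs $\lesssim1$, and Algorithm 5.1 is called only with $t_k>\varepsilon$. Both $\Phi_\omega$ and $\Psi_\omega$ are nonincreasing, and both are divided by at least two when their argument doubles. The bounds of Lemma 6.3 therefore add up geometrically, and (b) follows with $c=1/C_1$. ∎

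## 7 A matching lower bound

An oracle for $g$ is *local* if its answer at $x$ is the same for any two functions that agree near $x$. Such an oracle may return the value, the whole subdifferential and all existing derivatives.

**Theorem 7.1** *Let $D\subset\mathbb R^n$, $n\ge2$, be a polytope with nonempty interior. There are $c,C>0$, depending only on $D$, such that the following holds for every modulus $\omega$ and every $\varepsilon>0$.*

*Suppose a randomized algorithm is given $f$ in full and makes at most $N$ calls to a local oracle for $g$. Suppose it returns an $\varepsilon$-minimizer with probability at least $2/3$ whenever $f$ and $g$ are convex with modulus $\omega$. Then*

$$N+1\ge c\,\Phi_\omega(C\varepsilon).$$

**Proof.** *Coordinates.* Choose faces $D=D_0\supset D_1\supset\dots\supset D_n$ with $\dim D_i=n-i$. For $i\geq1$, let $x_i:D\to[0,1]$ be an affine function vanishing exactly on $D_i$. Pick $p^i\in D_i\setminus D_{i+1}$ for $i<n$, and let $p^n$ be the vertex $D_n$.

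Since $x_k(p^i)=0$ exactly when $k\le i$, the $x_k$ are affine coordinates with origin $p^n$. Solving the triangular system for the weights shows that, for some $\theta\in(0,1)$, the convex hull of the $p^i$ contains all $x$ with $0\le x_i\le\theta x_{i+1}$ for $i<n$ and $0\le x_n\le\theta$. We work in these coordinates, which changes distances by a bounded factor.

*Shells.* Write $x_i=e^{-s_i}$, and define $S_J\subset D$ by

$$s_i\ge s_{i+1}+\ln(1/\theta)\ \ (i<n),\qquad s_n\ge\ln(1/\theta),\qquad J/4\le\sum_is_i\le J/4+1.$$

Fix a sufficiently large power of two $J_0\ge8$, depending only on $D$. The shells $S_J$ with $J\ge J_0$ are disjoint.

For $J\geq J_0$ and $h\le1/(8n)$, the shell $S_J$ contains $\gtrsim J^{n-1}h^{-n}$ boxes

$$P_z=\prod_i[z_ie^{-h},z_ie^h]$$

with disjoint interiors. Indeed, tighten the bounds on $\sum s_i$ by $1/4$ and the other inequalities by $1$. The resulting set has volume $\gtrsim J^{n-1}$ in the variables $s$, and every grid cube of side $2h$ that meets it lies in the shell.

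*One function for each shell.* The function

$$\chi_J(x):=1-\tfrac12e^{J/(8n)}(x_1\cdots x_n)^{1/(2n)}$$

is convex and at most $1$ on the nonnegative orthant. On $S_J$ we have $1/4\le1-\chi_J\le1/2$.

For $z\in S_J$, let $\ell_z$ be its tangent function at $z$. Since $z_i\ge e^{-J/4-1}$, we have $\|\nabla\ell_z\|\le2^{J/2}$. Thus

$$\psi_J:=\max\Big\{0,\ \sup_{z\in S_J}\ell_z\Big\}$$

is convex and $2^{J/2}$-Lipschitz. It takes values in $[0,1]$ on $D$ and equals $\chi_J$ on $S_J$.

For $x_i=z_ie^{y_i}$, the inequality of arithmetic and geometric means gives

$$\frac{\chi_J(x)-\ell_z(x)}{1-\chi_J(z)}=\frac1n\sum_i\frac{1+e^{y_i}}2-e^{\sum_iy_i/(2n)}\ge\frac1{2n}\sum_i\big(e^{y_i/2}-1\big)^2.$$

On the boundary of $P_z$ some $|y_i|$ equals $h$, and then $|e^{y_i/2}-1|\ge h/4$. The function $\psi_J-\ell_z$ is convex and vanishes at $z$. Therefore, whenever $P_z\subset S_J$,

$$\psi_J-\ell_z\ge\frac{h^2}{128n}\quad\text{on }D\setminus\operatorname{int}P_z.\tag{9}$$

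*Choice of shells.* Let $\kappa>0$ be a small constant, fixed below, and put $\varepsilon':=384n(8n)^2\varepsilon/\kappa$. Group the indices $J\ge J_0$ with $\omega_J\ge\varepsilon'$ according to $\lfloor\log_2\omega_J\rfloor$. Let $\mathcal J$ consist of the largest index of each group.

Within a group, the terms $J^{n-1}\omega_J^{n/2}$ add up to a bounded multiple of the last one. Also $\omega_J\le2^{J_0}\omega_{J_0}$ for $J<J_0$. Hence, if $\Phi_\omega(2^{J_0}\varepsilon')\neq0$, then $\omega_{J_0}\ge\varepsilon'$, and the terms with $J<J_0$ are dominated by the term at $J_0$. In all cases,

$$\sum_{J\in\mathcal J}J^{n-1}(\omega_J/\varepsilon)^{n/2}\gtrsim\Phi_\omega(2^{J_0}\varepsilon').\tag{10}$$

We may assume that $\mathcal J\ne\emptyset$. Moreover,

$$\Omega(r):=\sum_{J\in\mathcal J}\omega_J\min\{1,2^{J/2}r\}\le6\omega(r).\tag{11}$$

To see this, note that the terms with $2^{-J}\le r$ add up to at most $4\omega(r)$, because each group contributes one term. For the other terms, concavity gives $\omega_J2^{J/2}r\le2^{-J/2}\omega(r)$.

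*The instances.* Put $f:=\kappa\sum_{J\in\mathcal J}\omega_J\psi_J$. In the shell $S_J$ use the boxes with

$$h=\sqrt{384n\varepsilon/(\kappa\omega_J)}\le1/(8n).$$

By (10), the total number $K$ of boxes satisfies $K\gtrsim\Phi_\omega(2^{J_0}\varepsilon')$.

For each box $P_z\subset S_J$, add to $\kappa\omega_J\ell_z$ affine minorants of the other summands of $f$ that touch them at $z$. This gives an affine function $L_z\le f$ with $L_z(z)=f(z)$. By (9), $f-L_z\ge3\varepsilon$ outside $\operatorname{int}P_z$. Define

$$g_z:=\max\{f,\ L_z+2\varepsilon\}.$$

The function $f$ changes by at most $\kappa\Omega(r)$ over a distance $r$. The difference $g_z-f$ takes values in $[0,2\varepsilon]$, and its Lipschitz constant is at most $2\kappa\sum_{\mathcal J}\omega_J2^{J/2}$. Since $\varepsilon\le\kappa\omega_J$ for all $J\in\mathcal J$, it changes by at most $2\kappa\Omega(r)$ over a distance $r$. By (11), we can fix $\kappa$, depending only on $D$, so that $f$ and all $g_z$ have modulus $\omega$ in the original norm.

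*The count.* We have $\min_D(f-g_z)=-2\varepsilon$, and $g_z=f$ near every point outside $\operatorname{int}P_z$. In particular, all $\varepsilon$-minimizers of $f-g_z$ lie in $\operatorname{int}P_z$.

Fix the random choices of the algorithm and run it with $g=f$. Its queries and its output meet the interiors of at most $N+1$ boxes. For every other box $P_z$, the run with $g=g_z$ is identical and fails. Averaging over $z$ and over the random choices gives $2/3\le(N+1)/K$. ∎

Let $N_\omega(\varepsilon)$ be the least worst-case number of evaluations that guarantees an $\varepsilon$-minimizer for all convex $f$ with modulus $\omega$ and all finite convex $g$.

**Corollary 7.1** *Let $D$ be an $n$-dimensional polytope, $n\ge3$.*

*(i) $N_\omega(\varepsilon)=O(\varepsilon^{-n/2})$ as $\varepsilon\to0$ if and only if*

$$\int_0^{1/2}\omega(r)^{n/2}\ln^{n-2}(1/r)\,\frac{dr}r<\infty.$$

*This includes Hölder continuity with any positive exponent.*

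*(ii) If $\omega(r)\asymp\ln^{-\gamma}(1/r)$ near $0$, with $\gamma>0$, then as $\varepsilon\to0$,*

$$N_\omega(\varepsilon)\asymp\begin{cases}\varepsilon^{-n/2},&\gamma>2-2/n,\\ \varepsilon^{-n/2}\ln(1/\varepsilon),&\gamma=2-2/n,\\ \varepsilon^{-(n-1)/\gamma},&\gamma<2-2/n.\end{cases}$$

*(iii) If $\omega(r)=\min\{B,Lr\}$ with $L\ge2B>0$, and $\varepsilon/B$ is below a constant depending on $D$, then*

$$N_\omega(\varepsilon)\asymp(B/\varepsilon)^{n/2}\ln^{n-1}(L/B),$$

*with constants depending only on $D$.*

*Algorithm 5.2 attains all these orders.*

**Proof.** Apply Theorems 6.1 and 7.1.

(i) As $\varepsilon\downarrow0$, the quantity $\varepsilon^{n/2}\Phi_\omega(\varepsilon)$ increases to $\sum_JJ^{n-1}\omega_J^{n/2}$. By Cauchy condensation, this series converges exactly when the integral does.

(ii) The sum (2) has the order of $\varepsilon^{-n/2}\sum J^{n-1-\gamma n/2}$, taken over powers of two up to order $\varepsilon^{-1/\gamma}$.

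(iii) The terms of (2) grow geometrically up to $J=\log_2(L/B)$. Beyond that point $\omega_J=L2^{-J}$, and the remaining terms add up to $\lesssim(B/\varepsilon)^{n/2}\ln^{n-1}(L/B)$. ∎

## 8 Discussion and concluding remarks

On a polytope of dimension at least two, continuity of the first component is enough for a convergent and certified derivative free method. In dimension at least three, the sum (2) gives its optimal cost for every modulus. Even for Lipschitz $f$ this goes beyond the usual bounds: when the oscillation is fixed, the Lipschitz constant enters only through $\ln^{n-1}(L/B)$.

The restriction to polytopes is necessary if $g$ is arbitrary. Suppose a compact convex set has infinitely many extreme points. The queries and output of a terminating deterministic algorithm, run with $f=g=0$, miss one of them. Take an affine function $\ell$ that is large at this point and negative at the queries and the output. The algorithm then fails for $g=\max\{0,\ell\}$.

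Two limitations remain. For $n=2$ we have only $\Phi_\omega\le\Psi_\omega\le k\,\Phi_\omega$, where $k$ is the number of terms in (2). The bounds then agree for Hölder moduli and for the moduli in Corollary 7.1(iii), but we have not determined the exact order for every modulus.

Also, the results count exact function evaluations only. Auxiliary computations on the stored frame are not counted, the constants grow rapidly with $n$, and the algorithm has not been tested numerically.
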